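# Limits of Quench Tomography with an Imperfect Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quench tomography recovers a few-body Hamiltonian on $N$ qubits, up to scale, from energy conservation. We ask how large a *tail* it can tolerate. A tail is an arbitrary, possibly many-body, correction of relative Hilbert–Schmidt size $\eta$. We take the quench durations to be unrecorded and uniformly random in $[0,T]$, with $T\ge1$, and we do not assume thermalization. Any two extensive few-body Hamiltonians have tails with $\eta=O(N^{-1/4}\sqrt{\log N})$ that make their quench channels identical. Conversely, an efficient estimator has error $O((\eta+\eta^2\sqrt N)/\gamma)$, where $\gamma$ is the commutator gap of the few-body part. For uniformly nondegenerate two-body couplings, these bounds locate the tolerable $\eta$ up to logarithms. It is $N^{-1/4}$ on triangle-free expanders. On cubic lattices of side $L$ in dimension $d\ge2$, with $T$ at least of order $L$, it is $L^{-(d+2)/4}$. The XYZ chain obeys the same law with $d=1$.

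---

No quantum simulator realizes exactly the interactions in its model. A reconstruction method therefore needs a guarantee against the terms that the model omits. Building on reconstruction from stationary states [2,3], Li, Zou and Hsieh [1] proposed to identify a Hamiltonian as the local observable conserved in many quenches. They allowed omitted terms of unbounded support and relative size $\eta$. Assuming the eigenstate thermalization hypothesis (ETH) for the full Hamiltonian, they bounded the late-time error by $O(\eta)$, uniformly in system size.

Cedillo Vayson de Pradenne, Cotler and Huang [4] recently removed ETH for broad families of Hamiltonians that lie exactly in the ansatz. Related methods learn conservation laws [5], and ansatz-free learning is possible when the evolution times can be chosen [6]. To our knowledge, it has not been determined how much ansatz error long, untimed quenches can tolerate without ETH.

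In this Letter, we show that the size-independent guarantee fails without ETH, for every protocol. We also find the law that replaces it. Once $\eta\ge N^{-1/2}$, the best possible error on regular lattices and expanders is *quadratic* in $\eta$, with a coefficient that grows with $N$. A semidefinite program applied to product-state data attains this error up to a logarithm.

The lower bound uses many-body tails, which the setting of Ref. [1] permits. For tails of bounded weight, our estimator has an error linear in $\eta$. All proofs are in the Supplemental Material.

*Setting.*—Let $\tau=2^{-N}\mathrm{Tr}$ and $\|X\|=\tau(X^\dagger X)^{1/2}$. The ansatz consists of distinct nonidentity Pauli strings $\mathcal O_1,\dots,\mathcal O_n$ of weight at most $\ell$. We write $H_c=\sum_\alpha c_\alpha\mathcal O_\alpha$, so that $\|H_c\|=|c|$.

Let $s_i(X)$ be the Euclidean norm of the Pauli coefficients of $X$ on strings that act on qubit $i$. We call $c$ *extensive* if $|c|^2=N$ and $s_i(H_c)\le b$ for every $i$. No geometry is assumed. The letter $C$ denotes constants depending only on $\ell$ and $b$.

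The device implements a Hermitian operator
$$G=H_c+W,\qquad \|W\|\le\delta=\eta\sqrt N,\qquad N^{-2}\le\eta\le1. \tag{1}$$
As in Ref. [1], the error $E$ is the sine of the angle between $c$ and the reconstructed line. We do not require $W$ to be orthogonal to the ansatz. Absorbing its ansatz component into $c$ changes $E$ by only $O(\eta)$.

A single fixed duration $t$ is fragile. Rounding the spectrum of $H_c$ to multiples of $2\pi/t$ costs $\delta\le\pi/t$ and makes the evolution trivial. We therefore draw a fresh duration for each quench, which gives the channel
$$\Phi_T^G(\rho)=\frac1T\int_0^T e^{-iGt}\rho\, e^{iGt}\,dt. \tag{2}$$

*Indistinguishable Hamiltonians.*—Two Hamiltonians can be confused as soon as $\delta^2$ slightly exceeds the norm of their commutator.

**Theorem 1.** *Let $c$ and $x$ be extensive, with $\|[H_c,H_x]\|\le\delta^2/(C\log N)$.*

*(a) For every $T\ge C(|c-x|+\delta)/\delta^2$, there are Hamiltonians $G,G'$ with $\|G-H_c\|\le\delta$, $\|G'-H_x\|\le\delta$ and $\Phi_T^G=\Phi_T^{G'}$.*

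*(b) Fix $q$. Suppose a protocol is told $q$ independent uniform times $t_j\in[0,T]$. It may make $q$ controlled calls to the forward or backward evolutions for these times, interleaved with arbitrary operations. There are distributions of $G$ and $G'$, within $\delta$ of $H_c$ and $H_x$ and independent of $T$, for which the best distinguishing advantage tends to zero as $T\to\infty$.*

Part (a) defeats any number of quenches, with any inputs and measurements. Part (b) shows that recording the durations does not help in the long-time limit.

Extensive Hamiltonians always satisfy $\|[H_c,H_x]\|\le C\sqrt N$ (Lemma 3). Hence *any two* of them can be confused, for any $T\ge1$, once
$$\eta\ge C N^{-1/4}\sqrt{\log N}. \tag{3}$$

The construction first replaces $H_c$ and $H_x$ by nearby commuting operators. It then writes the value of each into the low-order digits of the other. The resulting $G$ and $G'$ have the same eigenspaces, so each conserves the other.

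This does not contradict Ref. [1]. It shows that a vanishing tail can invalidate the hypothesis used there, however well $H_c$ itself thermalizes.

*Reconstruction without thermalization.*—In each of $p$ runs, prepare a uniformly random product $\psi$ of Pauli eigenstates and apply $\Phi_T^G$. Then measure every qubit in a random Pauli basis [9], obtaining a product state $\phi$. With $|\alpha|$ the weight of $\mathcal O_\alpha$, record
$$u_\alpha=3^{|\alpha|}\langle\psi|\mathcal O_\alpha|\psi\rangle,\qquad v_\alpha=3^{|\alpha|}\langle\phi|\mathcal O_\alpha|\phi\rangle .$$
Form $\hat\Gamma=I-\frac1{2p}\sum_{\rm runs}(uv^T+vu^T)$ and solve
$$\min\ \mathrm{Tr}(\hat\Gamma X)\quad\text{subject to}\quad X\succeq0,\quad \mathrm{Tr}X=N,\quad \sum_{\alpha\text{ acts on }i}X_{\alpha\alpha}\le b^2\ \ \forall i. \tag{4}$$
The output is the top eigenvector of $X$.

Diagonal constraints of this kind are familiar from max-cut and community detection [10]. Here they exclude conserved quantities concentrated on a few qubits. A tail can create those at cost $\delta=O(1)$, by decoupling one qubit.

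The performance depends on the commutator gap [4],
$$\gamma=\min_{x\perp c,\ |x|=1}\|[H_c,H_x]\|,$$
which involves only the few-body part of the device.

**Theorem 2.** *Let $c$ be extensive, $T\ge1$ and $p\ge Cn\eta^{-4}\log(2n)$. For every tail obeying Eq. (1), with probability at least $0.99$,*
$$E\le C\,\frac{\eta+\eta^2\sqrt N}{\gamma}. \tag{5}$$
*If $W$ contains only strings of weight at most $k$, then $E\le C_k\,\eta/\gamma$.*

The proof rests on an uncertainty relation in the spirit of Robertson's [11]. For $\delta\ge1$, two extensive observables whose commutator has norm much larger than $\delta^2$ cannot be approximated to within $\delta$ by a Hamiltonian and one of its conserved quantities.

*Lattices and expanders.*—We now show that the two theorems meet. We consider two kinds of graph, each with a length scale $\xi$:

- the periodic cubic lattice of side $L\ge4$, with $N=L^d$ and $\xi=L$;
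- a triangle-free expander of bounded degree, with $\xi=1$.

The ansatz contains all one-body terms and all two-body terms on edges.

We call $c$ *$\kappa$-regular* if $|c|^2=N$, all $|c_\alpha|\le1/\kappa$, and the singular values of each edge's $3\times3$ coupling matrix differ from one another and from zero by at least $\kappa$. Translation symmetry is not required. We take $b$ large enough that all $(\kappa/2)$-regular vectors are extensive. Constants may now also depend on $\kappa$, the degree and the expansion.

**Theorem 3.** *Let $c$ be $\kappa$-regular and $T\ge C\xi$.*

*(a) The estimator of Theorem 2 achieves $E\le C\xi(\eta+\eta^2\sqrt N)$.*

*(b) Let $\eta\ge1/(\xi\sqrt N)$. There are a $(\kappa/2)$-regular $x$, and tails for $H_c$ and $H_x$ obeying Eq. (1), with the following property. Every protocol using $\Phi_T$ has, on one of the two devices and with probability at least $1/2$,*
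$$E\ge\frac1C\min\Big\{1,\ \frac{\xi\,\eta^2\sqrt N}{\log N}\Big\}. \tag{6}$$

*(c) If $H_c$ is a uniform XYZ chain without fields, the same estimator achieves $E\le C(\log L)^2(\eta+\xi\eta^2\sqrt N)$.*

For $\eta\ge N^{-1/2}$, parts (a) and (b) differ by one logarithm. The largest tail that permits a small error is as follows.

| System | Tolerable $\eta$, up to logarithms |
|---|---|
| Expander | $N^{-1/4}$ |
| Cubic lattice, $d\ge2$ | $L^{-(d+2)/4}$ |
| XYZ chain | $L^{-3/4}$ |
| Other regular chains | between $L^{-1}$ and $L^{-3/4}$ |

*Summary.*—Without ETH, untimed quenches cannot tolerate arbitrary tails of fixed relative size. We have determined the tolerable size up to logarithms on regular expanders, on regular lattices with $d\ge2$, and for the XYZ chain. Product states, single-qubit measurements and polynomial-time processing reach this limit. We have not determined the exponent for general chains, or the optimal growth of $C_k$ with the weight of the tail.

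---

# Supplemental Material

## I. Indistinguishable Hamiltonians

### A. Nearby commuting operators

The idea of replacing macroscopic observables by commuting ones goes back to von Neumann and was made rigorous by Ogata [7]. We need a quantitative version as a tool. We obtain it by iterating the spectral pinching used for almost commuting matrices [8].

**Lemma 1.** *Let $H,K$ be Hermitian with operator norms at most $R$, and let $\epsilon=\|[H,K]\|$. For every integer $m\ge0$ there are commuting Hermitian $A,B$ with*
$$\|H-A\|^2,\ \|K-B\|^2\le m\epsilon+4^{-m}R^2 .$$

*Proof.* We successively refine an orthogonal decomposition of the Hilbert space into blocks. Let $\mathcal P$ delete all matrix elements between different blocks. We maintain two properties:

- $\|[\mathcal PH,\mathcal PK]\|\le\epsilon$;
- within each block, the spectra of $\mathcal PH$ and $\mathcal PK$ have diameters at most $w_H$ and $w_K$.

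Initially there is one block and $w_H=w_K=2R$.

Take a randomly shifted grid of mesh $w$ on the real line. Split each block using the spectral projections of $\mathcal PK$ onto the cells of the grid. The new map $\mathcal P'$ satisfies
$$\mathcal P'K=\mathcal PK,\qquad [\mathcal P'H,\mathcal P'K]=\mathcal P'[\mathcal PH,\mathcal PK].$$
Thus the commutator does not grow, and $w_K$ becomes $w$. Compression does not increase $w_H$.

Work in an eigenbasis of $\mathcal PK$ adapted to the blocks, with eigenvalues $k_r$. The grid separates $k_r$ from $k_s$ with probability at most $|k_r-k_s|/w$. By Cauchy–Schwarz,
$$\mathbb E\|\mathcal PH-\mathcal P'H\|^2\le\frac{2^{-N}}{w}\sum_{r\ne s}|(\mathcal PH)_{rs}|^2|k_r-k_s|\le\frac{w_H}{2w}\,\epsilon .$$
Here we used that the off-diagonal part of $\mathcal PH$ has norm at most $w_H/2$, as one sees by subtracting the spectral midpoint in each block. Fix a shift that attains this bound.

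Starting from $w_H=w_K=2w$, perform this step, and then the same step with $H$ and $K$ exchanged. This round halves both diameters and costs each operator at most $\epsilon$ in squared norm.

The successive maps are nested orthogonal projections, so the squared costs add. After $m$ rounds, let $A$ and $B$ equal the spectral midpoints on each block. This last change is orthogonal to the earlier ones and has norm at most $2^{-m}R$. ∎

Apply the lemma to $H_c$ and $H_x$, with $R=\sqrt{nN}$ and $n\le(4N)^\ell$. Some $m\le C\log N$ gives $4^{-m}R^2\le\delta^2/8$. The hypothesis of Theorem 1 gives $m\epsilon\le\delta^2/8$. Hence
$$[A,B]=0,\qquad\|H_c-A\|\le\delta/2,\qquad\|H_x-B\|\le\delta/2. \tag{S1}$$

### B. Sharing the eigenspaces

**Lemma 2.** *Let $A,B$ be commuting Hermitian operators, $S\ge\max\{\|A-B\|,\delta\}$ and $T\ge460\pi S/\delta^2$. There are Hermitian $G,G'$ with the same eigenspaces and with spectra in $(2\pi/T)\mathbb Z$, such that $\|G-A\|,\|G'-B\|\le\delta/2$.*

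*Proof.* Put $\omega=2\pi/T$, $M=\lfloor\delta/(10\omega)\rfloor$ and $h=2M\omega$. Then $M>22S/\delta$ and $\delta/10\le h\le\delta/5$.

Fix a common eigenbasis of $A$ and $B$, and consider a basis vector with eigenvalues $(y,z)$. Let $j\ge0$ be the least integer with $|y-z|\le2^jS$. Set
$$m=\lfloor y/(2^jh)\rfloor,\qquad m'=\lfloor z/(2^jh)\rfloor .$$
Then $|m-m'|\le S/h+1<M/2$. On this vector, give $G$ and $G'$ the eigenvalues
$$g=2^j\omega\,\big[2(Mm+(m'\bmod M))+1\big],$$
$$g'=2^j\omega\,\big[2(Mm'+(m\bmod M))+1\big].$$

The power of two in the integer $g/\omega$ determines $j$. Its odd part determines $m$ and $m'\bmod M$. Since $|m-m'|<M/2$, it also determines $m'$. Likewise $g'$ determines $(j,m,m')$. Thus $G$ and $G'$ have the same eigenspaces.

Both $g$ and $y$ lie in $[2^jhm,\,2^jh(m+1))$. By the minimality of $j$,
$$|g-y|^2\le4^jh^2\le h^2\big(1+4(y-z)^2/S^2\big).$$
Averaging over the basis gives $\|G-A\|\le\sqrt5\,h\le\delta/2$. The same argument applies to $G'$. ∎

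*Proof of Theorem 1(a).* Apply Lemma 2 to Eq. (S1), with $S=|c-x|+\delta$. Every nonzero energy difference is a multiple of $2\pi/T$, so its phase averages to zero in Eq. (2). Both channels therefore equal $\rho\mapsto\sum_\Pi\Pi\rho\Pi$, summed over the common eigenprojections. ∎

### C. Recorded durations

*Proof of Theorem 1(b).* Let $\{|k\rangle\}$ be a common eigenbasis in Eq. (S1), and let the $\zeta_k$ be independent and uniform in $[-\delta/2,\delta/2]$. Obtain $G$ and $G'$ by adding $\sum_k\zeta_k|k\rangle\langle k|$ to $A$ and to $B$.

Fix the times and the protocol. Replace the evolution for time $t_j$ by $\sum_kz_{jk}|k\rangle\langle k|$, with arbitrary phases $z_{jk}$. The acceptance probability is a Laurent polynomial in these phases, of degree at most $2q$. Its values lie in $[0,1]$, so its coefficients have modulus at most one.

Now substitute the actual phases, under either hypothesis. For a nonconstant monomial $\prod z_{jk}^{\mu_{jk}}$, choose $k$ with some $\mu_{jk}\ne0$. Its average over $\zeta$ has modulus at most
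$$\min\Big\{1,\ \frac{2}{\delta\,|\sum_j\mu_{jk}t_j|}\Big\}.$$
The mean of this bound over the times tends to zero as $T\to\infty$.

The number of monomials depends only on $q$ and $N$. The constant term is the same under both hypotheses. Hence the difference of acceptance probabilities tends to zero, uniformly over protocols. ∎

## II. Reconstruction without thermalization

### A. Estimates for few-body operators

**Lemma 3.** *If $X$ and $Y$ contain only strings of weight at most $k$, then*
$$\|[X,Y]\|^2\le C_k\sum_is_i(X)^2s_i(Y)^2 .$$

*Proof.* Given anticommuting strings $P,Q$, delete the sites on which they carry the same letter, and call the results $P',Q'$. Then $PQ=P'Q'$, and both $P'$ and $Q'$ are supported within the support of this product. Each output string thus arises from at most $4^{2k}$ pairs $(P',Q')$.

Let $w_X(P')$ be the sum of $|X_P|^2$ over all strings $P$ that extend $P'$. By Cauchy–Schwarz over the deleted part, the pair $(P',Q')$ contributes a coefficient of squared modulus at most $4w_X(P')w_Y(Q')$.

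The strings $P'$ and $Q'$ anticommute, so they share a site $i$. Finally, $\sum_{P'\text{ acts on }i}w_X(P')\le2^ks_i(X)^2$, and similarly for $Y$. Summing over $i$ proves the claim. ∎

We will use Hermitian operators whose coefficients are either deterministic or linear in a centered Gaussian vector. Write
$$\|X\|_*^2=\mathbb E\|X\|^2,\qquad s_*(X)^2=\max_i\mathbb E\,s_i(X)^2 .$$
Centered jointly Gaussian variables obey $\mathbb E[y^2z^2]\le3\,\mathbb Ey^2\,\mathbb Ez^2$. Also $\sum_is_i(Y)^2\le k\|Y\|^2$. Lemma 3 therefore gives
$$\|[X,Y]\|_*\le C_k\,s_*(X)\,\|Y\|_* . \tag{S2}$$

Montanaro and Osborne [12] proved that a Hermitian $Q$ of weight at most $k$ satisfies $\tau(Q^{2r})\le(2r-1)^{kr}\|Q\|^{2r}$ for integers $r\ge1$. For Gaussian coefficients, Minkowski's inequality gives $\mathbb E\|Q\|^{2r}\le(2r-1)^r\|Q\|_*^{2r}$. Thus
$$\mathbb E\,\tau(Q^{2r})\le(2r-1)^{(k+1)r}\|Q\|_*^{2r}. \tag{S3}$$

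### B. An uncertainty relation

From now on $H=H_c$, $G=H+W$ and $K(t)=e^{iGt}Ke^{-iGt}$. We measure the failure of conservation by
$$\Delta(K)^2=\frac1T\int_0^T\|K(t)-K\|^2dt .$$
Let $Q_\Lambda$ denote $Q$ with its eigenvalues clipped to $[-\Lambda,\Lambda]$.

**Lemma 4.** *For all Hermitian $K,Q$ and all $\Lambda>0$,*
$$\big|\tau(Q_\Lambda\, i[H,K])\big|\le2\Lambda\Big(\delta+\frac1T\Big)\Delta(K)+\Delta(K)\|[H,Q]\|+\delta\|[K,Q]\| .$$
*The term $2\Lambda\delta\Delta(K)$ may be replaced by $\Delta(K)\|[W,Q]\|$.*

*Proof.* Let $\bar K$ be the average of $K(t)$ over $[0,T]$, and put $V=K-\bar K$. Then $\|V\|\le\Delta(K)$ and
$$[H,K]=[G,\bar K]+[W,V]+[H,V]-[W,K]. \tag{S4}$$

We have $i[G,\bar K]=(K(T)-K)/T$. Averaging
$$\|K(T)-K\|\le\|K(T-t)-K\|+\|K(t)-K\|$$
over $t$ gives $\|K(T)-K\|\le2\Delta(K)$. The first term of Eq. (S4) thus contributes at most $2\Lambda\Delta(K)/T$. The second contributes at most $2\Lambda\|W\|\|V\|$ by Hölder's inequality.

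Clipping is 1-Lipschitz. Comparing matrix elements in an eigenbasis of $Q$ gives $\|[Y,Q_\Lambda]\|\le\|[Y,Q]\|$ for every $Y$. The last two terms are now bounded using
$$\tau(Q_\Lambda[H,V])=\tau([Q_\Lambda,H]V),\qquad\tau(Q_\Lambda[W,K])=\tau(W[K,Q_\Lambda]).$$
Treating the second term like the third gives the alternative bound. ∎

### C. Analysis of the estimator

*Proof of Theorem 2.* We first control the statistical error. The input ensemble satisfies $\mathbb E[u_\alpha|\psi\rangle\langle\psi|]=2^{-N}\mathcal O_\alpha$, and $v_\beta$ is an unbiased estimate of the output expectation of $\mathcal O_\beta$. Hence $\mathbb E[u_\alpha v_\beta]$ is the time average of $\tau(\mathcal O_\alpha\mathcal O_\beta(t))$. The matrix $\Gamma=\mathbb E\hat\Gamma$ therefore obeys
$$2x^T\Gamma x=\Delta(H_x)^2 .$$

The channel is unital, so $\phi$ has the same distribution as $\psi$. It follows that $\mathbb E\,uu^T=\mathbb E\,vv^T=\mathrm{diag}(3^{|\alpha|})$. Also $|u|^2,|v|^2\le9^\ell n$.

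We use the matrix Bernstein inequality [13]. Let $Z_j$ be independent centered $n\times n$ matrices of operator norm at most $R$, and suppose $\sum\mathbb EZ_jZ_j^T$ and $\sum\mathbb EZ_j^TZ_j$ have operator norm at most $\nu$. Then
$$\Pr\Big(\big\|\textstyle\sum_jZ_j\big\|_{\rm op}\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{\nu+Rt/3}\Big).$$
For $Z_j=(uv^T-\mathbb E\,uv^T)/p$ we have $R,\nu\le Cn/p$. Hence $\|\hat\Gamma-\Gamma\|_{\rm op}\le\eta^2$ with probability at least $0.99$. We condition on this event.

The matrix $cc^T$ is feasible in Eq. (4). Since $H(t)-H=W-W(t)$, we have $c^T\Gamma c\le2\delta^2$. The minimizer $X$ therefore satisfies
$$\mathrm{Tr}(\Gamma X)\le2\delta^2+2\eta^2N=4\delta^2 .$$
Solving the program only to additive accuracy $\delta^2$ changes nothing but constants.

Let $x$ be a centered Gaussian vector with covariance $X$, and put $K=H_x$. Then
$$s_*(K)\le b,\qquad\mathbb E\,\Delta(K)^2\le8\delta^2. \tag{S5}$$
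The largest eigenvalue of $X$ is at most $N$, and the others are at most $N/2$. Thus $c^TXc/N\le N(1-E^2)+NE^2/2$. Writing $x_\perp$ for the component of $x$ orthogonal to $c$, this reads
$$E^2\le\frac2N\,\mathbb E|x_\perp|^2. \tag{S6}$$

Let $J=i[H,K]$ and $\epsilon=\|J\|_*$. Since $\epsilon^2\ge\gamma^2\,\mathbb E|x_\perp|^2$, it remains to bound $\epsilon$. We may assume $\epsilon>0$.

The operator $J$ has weight at most $2\ell-1$, so Eq. (S3) gives $\mathbb E\tau(J^4)\le81^\ell\epsilon^4$. Choose $\Lambda^2=2\cdot81^\ell\epsilon^2$. Since $J_\Lambda J\succeq J^2-J^4/\Lambda^2$,
$$\mathbb E\,\tau(J_\Lambda J)\ge\epsilon^2/2 .$$

By Eq. (S2), both $\|[H,J]\|_*$ and $\|[K,J]\|_*$ are at most $C\epsilon$. Take $Q=J$ in Lemma 4 and average, using Cauchy–Schwarz, Eq. (S5) and $T\ge1$. We obtain $\epsilon^2\le C\epsilon(\delta+\delta^2)$, that is,
$$\epsilon\le C(\delta+\delta^2). \tag{S7}$$
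With Eq. (S6), this proves Eq. (5).

Now suppose $W$ has weight at most $k$. Let $\sigma_i^a$ be the Pauli matrices on qubit $i$. We have
$$s_i(J)^2=\tfrac18\sum_a\|[\sigma_i^a,J]\|^2,\qquad[\sigma_i^a,[H,K]]=[[\sigma_i^a,H],K]+[H,[\sigma_i^a,K]].$$
Equation (S2) gives $s_*(J)\le C$, and then $\|[W,J]\|_*\le C_k\delta$. The alternative form of Lemma 4 yields $\epsilon^2\le C\epsilon\delta+C_k\delta^2$. Hence $\epsilon\le C_k\delta$. ∎

## III. Lattices and expanders

### A. Analysis of the gap

We patch local constraints together with a Poincaré inequality, as in Ref. [4]. Examining the longest strings of the commutator first follows Shiraishi [14].

**Lemma 5.** *If $c$ is $\kappa$-regular, then $\gamma\ge1/(C\xi)$.*

*Proof.* Let $K=H_x$ with $x\perp c$, and let $\epsilon=\|[H,K]\|$. Denote the two-body parts of $H$ and $K$ on edge $e$ by $h_e$ and $k_e$. Denote the one-body parts of $K$ by $k_i$.

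*Two-body terms.* Take adjacent edges $e=\{i,j\}$ and $e'=\{j,l\}$. There are no triangles, so the part of $[H,K]$ supported exactly on $\{i,j,l\}$ is
$$[h_e,k_{e'}]+[h_{e'},k_e]. \tag{S8}$$

The coupling matrices are invertible. We can therefore write $h_e=\sum_aA_a\sigma_j^a$ and $h_{e'}=\sum_a\sigma_j^aB_a$, where $\{A_a\}$ and $\{B_a\}$ are bases of the traceless Hermitian operators on $i$ and $l$. Expand
$$k_e=\sum_aA_a(\mathbf p_a\cdot\boldsymbol\sigma_j),\qquad k_{e'}=\sum_a(\mathbf q_a\cdot\boldsymbol\sigma_j)B_a .$$
Expression (S8) vanishes exactly when $\mathbf e_a\times\mathbf q_{a'}=\mathbf p_a\times\mathbf e_{a'}$ for all $a,a'$, where the $\mathbf e_a$ are the coordinate vectors.

Taking inner products with $\mathbf e_{a'}$ and with $\mathbf e_a$ gives $\mathbf q_{a'}=q_{a'}\mathbf e_{a'}$ and $\mathbf p_a=p_a\mathbf e_a$. Then $p_a=q_{a'}$ whenever $a\ne a'$, so all six numbers are equal. The kernel of the linear map (S8) is thus the line through $(h_e,h_{e'})$. By compactness, its least nonzero singular value is bounded below in terms of $\kappa$.

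Write $k_e=f_eh_e+r_e$, with $r_e$ orthogonal to $h_e$. Summing over adjacent edges gives
$$\sum_e\|r_e\|^2+\sum_{e\sim e'}(f_e-f_{e'})^2\le C\epsilon^2. \tag{S9}$$
Assign to each vertex the value $f_e$ of one of its edges. The graph Laplacian has gap at least $1/(C\xi^2)$, so $\sum_e(f_e-\bar f)^2\le C\xi^2\epsilon^2$ for some constant $\bar f$. The two-body part of $K'=K-\bar fH$ therefore has norm at most $C\xi\epsilon$.

*One-body terms.* Local rotations bring $h_e$ to the form $\sum_a\lambda_a\sigma_i^a\sigma_j^a$, where the $|\lambda_a|$ are its singular values. Consider $[h_e,\mathbf u\cdot\boldsymbol\sigma_i+\mathbf v\cdot\boldsymbol\sigma_j]$. Up to factors $\pm2i$, its coefficients are $\lambda_au_{a''}-\lambda_{a'}v_{a''}$, with $(a,a',a'')$ running over the permutations of $(1,2,3)$. The $\lambda_a^2$ are separated, so
$$\|[h_e,k_i+k_j]\|^2\ge(\|k_i\|^2+\|k_j\|^2)/C \tag{S10}$$
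for all traceless one-body $k_i,k_j$.

Let $K_1'$ be the one-body part of $K'$. Since $[H,K']=[H,K]$, Lemma 3 gives $\|[H,K_1']\|\le C\xi\epsilon$. The weight-two part of this commutator is a sum of orthogonal terms of the form (S10). Hence $\|K_1'\|\le C\xi\epsilon$.

Finally, $x\perp c$ implies $|x|\le\|K'\|\le C\xi\epsilon$. ∎

Theorem 3(a) follows from Lemma 5 and Theorem 2.

### B. A slow direction

*Proof of Theorem 3(b).* We use a modulated energy density. On the lattice, let $f_\alpha=\cos(2\pi i_1/L)$, where $i_1$ is the first coordinate of a site chosen from the support of $\mathcal O_\alpha$. On the expander, let $f_\alpha=1$ on half of the edges and $f_\alpha=-1$ on all other terms. Put
$$y_\alpha=(f_\alpha-\bar f)c_\alpha,\qquad\bar f=\frac1N\sum_\alpha f_\alpha c_\alpha^2 .$$

Then $y\perp c$. A constant fraction of the edges have $f\ge1/2$, and a constant fraction have $f\le-1/2$. Each edge carries squared couplings totalling at least $\kappa^2$, so $|y|^2\ge N/C$. Rescale $y$ so that $|y|^2=N$. Its entries remain bounded.

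Up to this bounded rescaling,
$$[H_c,H_y]=\sum_{\alpha<\beta}(f_\beta-f_\alpha)c_\alpha c_\beta[\mathcal O_\alpha,\mathcal O_\beta].$$
There are $O(N)$ nonzero terms, each of norm $O(1/\xi)$, and each output string occurs $O(1)$ times. Hence $\|[H_c,H_y]\|\le C\sqrt N/\xi$.

Let $x=c\cos\theta+y\sin\theta$, where
$$\theta=\frac1{C'}\min\Big\{1,\frac{\xi\delta^2}{\sqrt N\log N}\Big\}.$$
For large $C'$, the vector $x$ is $(\kappa/2)$-regular and satisfies the hypothesis of Theorem 1. Moreover $|c-x|\le\theta\sqrt N\le\xi\delta^2$ and $\delta\ge1/\xi$. Theorem 1(a) therefore applies for all $T\ge C\xi$.

The output of any protocol then has the same distribution on the two devices. Every line makes an angle of at least $\theta/2$ with $c$ or with $x$. One of these two events has probability at least $1/2$. ∎

### C. The XYZ chain

*Proof of Theorem 3(c).* Here $H=\sum_ih_i$, with $h_i=\sum_a\lambda_a\sigma_i^a\sigma_{i+1}^a$ and $\|h_i\|=1$. By part (a), we may assume that $\delta\le1$ and that $L$ is large.

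The currents $j_i=i[h_{i-1},h_i]$ are orthogonal and have a common norm $\nu$, with $1/C\le\nu\le C$. We use the known conservation law $[H,\sum_ij_i]=0$ of the periodic XYZ chain [15].

Take the Gaussian operator $K$ of Sec. II C. Write $K=K_f+K_r$, where $K_f=\sum_if_ih_i$ and $f_i=\tau(h_iK)$. Since $H$ has no fields, the weight-two part of $[H,K]$ consists exactly of the terms in Eq. (S10). Equations (S5), (S7), (S9) and (S10) then give
$$\|K_r\|_*^2+\mathbb E\sum_i(f_i-f_{i-1})^2+\mathbb E\,\Delta(K_f)^2\le C\delta^2,\qquad\mathbb Ef_i^2\le b^2. \tag{S11}$$

Let $\bar f$ be the mean of the $f_i$, and let $F^2=\mathbb E\sum_i(f_i-\bar f)^2$. We must bound $F$, and may assume $F>0$. Choose $\varphi$ with zero mean such that $\varphi_i-\varphi_{i+1}=f_i-\bar f$. Set $Q=\sum_i\varphi_ij_i$ and $\rho=\|Q\|_*$. The Poincaré inequality gives $\rho\le CLF$.

The commutator $J_f=i[H,K_f]$ equals $\sum_i(f_i-f_{i-1})j_i$. Summation by parts gives
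$$\mathbb E\,\tau(QJ_f)=\nu^2F^2 .$$

Next we bound the commutators of $Q$. Let $e_{mi}(P)$ be the coefficient of a string $P$ in $[h_m,j_i]$. For each $P$, only $O(1)$ mutually nearby pairs $(m,i)$ contribute. The conservation law says that $\sum_{m,i}e_{mi}(P)=0$.

The coefficients of $P$ in $[H,Q]$ and $[K_f,Q]$ are $\sum\varphi_ie_{mi}(P)$ and $\sum f_m\varphi_ie_{mi}(P)$. In these sums we may subtract from $\varphi_i$, or from $f_m\varphi_i$, its value at one contributing pair. Only local differences then remain. Equation (S11) and the Gaussian product bound give
$$\|[H,Q]\|_*\le CF,\qquad\|[K_f,Q]\|_*\le C(F+\delta\rho).$$

Put $r=\lceil\log_2L\rceil$ and $\Lambda=8r^2\rho$. The operator $Q$ has weight three, so Eq. (S3) gives
$$\|Q-Q_\Lambda\|_*^2\le\frac{\mathbb E\,\tau(Q^{2r})}{\Lambda^{2r-2}}\le4^{-r}\Lambda^2\le\frac{\Lambda^2}{L^2}.$$

Apply Lemma 4 to $K_f$ and $Q$, and use $\|J_f\|_*\le C\delta$ and $T\ge L$. This gives
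$$\nu^2F^2\le C\Big(\frac{\Lambda\delta}{L}+\Lambda\delta^2+\delta F+\delta^2\rho\Big)\le Cr^2F(\delta+L\delta^2).$$
Hence $F\le Cr^2(\delta+L\delta^2)$.

Finally, $\mathbb E|x_\perp|^2\le F^2+\|K_r\|_*^2$. Equation (S6) then yields $E\le C(\log L)^2(\eta+L^{3/2}\eta^2)$. ∎
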